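# The Budget Region of Communication-Efficient Distributed Learning with Quadratic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient compression schemes are often designed around a communication budget for each client. This raises two questions: which combinations of budgets permit learning, and can a client with a good link make up for a client with a poor one? We study these questions for strongly convex quadratic objectives in dimension $d$, over all interactive randomized protocols with a free downlink. The other problem parameters are polynomially bounded in $d$, and all bounds hold up to a factor $d^{o(1)}$. The main result is a threshold law. With two clients and condition number $\kappa$, each client must upload $d\min\{d,\sqrt\kappa\}$ bits unless the other uploads about $d^2$ bits, at which point $d$ bits suffice. For $W$ equally smooth clients, we determine the whole region of feasible budgets. For unequal smoothness, we determine it except for a factor of at most $\sqrt W$ in the budget of one client. The converse rests on a mixing theorem for interleaved products of rotations, which bounds the information leaked by a long message in terms of the length of the other client's messages.**

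***Index Terms*—Distributed Learning, Communication Budget, Heterogeneous Clients, Lower Bounds**

## I. Introduction

In distributed learning, clients repeatedly upload high-dimensional vectors to a parameter server, and the uplink is often the bottleneck. Quantization, sparsification, error compensation and local updates all reduce this traffic. Yan et al. [1] made the constraint explicit. Each client receives a budget of bits for the entire run, and their AC-SGD algorithm decides how to spend it.

Budgets are rarely equal in practice. In [1, Sec. VI-C], the error bound of AC-SGD depends on the budgets $C_1,\dots,C_W$ through $\sum_i1/C_i$, which favors a uniform split. That calculation concerns one algorithm, and it leaves two questions open. 1) *Substitution.* Can a better protocol shift the burden from a poorly connected client to a well-connected one? 2) *The budget region.* Which vectors $(C_1,\dots,C_W)$ allow any protocol to learn?

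Some substitution is possible. A client with a quadratic loss can upload its Hessian in about $d^2$ bits and then leave. If only one client remains, that client solves the problem locally and uploads the answer. One might expect a gradual trade-off between this extreme and accelerated gradient descent, in which everyone uploads $\sqrt\kappa$ vectors. Lower bounds on total communication cannot decide the matter, because the well-connected client alone already exceeds them.

We show that there is no gradual trade-off between two clients. For quadratic losses with polynomially bounded parameters, and up to factors $d^{o(1)}$, our contributions are as follows.

- We prove a converse for individual budgets. A client needs $d\min\{d,\sqrt\kappa\}$ bits even if its partner may upload $d^2/\log^7d$ bits. Rounds, memory and local computation are unrestricted.
- We give a protocol that meets all clients' requirements simultaneously. The two bounds determine the budget region for two clients and for any number of equally smooth clients. In general they differ in one coordinate, by at most $\sqrt W$.
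- We determine the least total budget. It is attained by a square-root allocation rule, which is uniform for equally smooth clients.
- We derive a converse for the framework of [1], where all clients share one objective and evaluate noisy gradients at the broadcast model. It covers all compressors with memory, for runs of at most $d/\log^9d$ iterations.

## II. Related Work

**Budgeted Compression.** AC-SGD [1] allocates a budget over iterations. Mayekar and Tyagi [2] bound the precision needed when each stochastic gradient is encoded separately. He et al. [3] prove lower bounds for specified classes of compressors and algorithms.

**Unrestricted Protocols.** Tsitsiklis and Luo [4] introduced the bit complexity of convex optimization. Later bounds for regression and distributed optimization [5]–[7] count the bits of all clients together. Quadratic lower bounds are known for finding a null vector in one streaming pass [8] and for subspace intersection over finite fields [9]. Braverman et al. [10] use the least singular value of a square random matrix to bound matrix-vector queries, and our test problem is inspired by theirs. Separate budgets for two players are classical in data-structure lower bounds [11]. We know of no earlier version of our threshold law.

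**Techniques.** Gowers and Viola [12] analyzed interleaved products in finite groups by reducing collisions to products of conjugacy classes. We use their reduction on $SO(N)$, together with random sharing of a product as in Kilian [13]. Avni, Glazer and Larsen [14] give related character bounds for large representations of $SU(N)$; we prove the bound we need directly. Our protocol adapts recursive preconditioning [15], [16]. Giving different summands different numbers of gradient evaluations is the idea of gradient sliding [17].

TABLE I. COMPARISON WITH RELATED WORK.

| | Converse for all protocols | Unequal budgets |
|---|---|---|
| [1] | × | ✓ |
| [2], [3] | × | × |
| [4]–[7] | ✓ | × |
| This work | ✓ | ✓ |

## III. System Framework and Problem Formulation

### A. Distributed Learning

A server and $W$ clients minimize $F=\sum_{i=1}^Wf_i$ over $\mathbb R^d$, where only client $i$ knows $f_i$. Averaging weights are absorbed into $f_i$, and the strong convexity constant is normalized to one.

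**Assumption 1** (Quadratic Losses). *We have $f_i(x)=\frac12x^\top H_ix-b_i^\top x$, with*
$$0\preceq H_i\preceq\kappa_iI,\qquad H:=\sum_iH_i\succeq I,\qquad F(0)-F(x^*)\le1 .$$
*The numbers $\kappa_i$ are public.*

**Assumption 2** (Polynomial Range). *For a fixed $a\ge2$, we have $2\le W\le d^a$, $1\le\sum_i\kappa_i\le d^a$ and $\|b_i\|\le d^a$. The target error satisfies $d^{-a}\le\varepsilon\le1/4$, and $d$ is sufficiently large in terms of $a$.*

### B. Communication Budgets

All parties share random coins. At each step the server selects a client, based on the coins and the bits received so far, and that client uploads one bit. The downlink and all computation are free. At the end, the server outputs $\hat x$.

A vector $(C_1,\dots,C_W)$ is *feasible* if there is a protocol in which client $i$ never uploads more than $C_i$ bits and
$$\Pr[F(\hat x)-F(x^*)\le\varepsilon]\ge2/3$$
on every instance satisfying the assumptions. Since clients know their losses exactly, a converse in this model also applies to stochastic gradients.

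Throughout, $K$ and $c$ are positive constants that may depend on $a$ and may change from line to line. We write
$$\Lambda=\exp\big(K\sqrt{\log d\,\log\log d}\big)=d^{o(1)} .$$
Logarithms are natural, and $P_S$ is the orthogonal projection onto a subspace $S$.

## IV. A Protocol for Unequal Budgets

### A. Solver Design

The building block is preconditioned Chebyshev iteration, which tolerates rounding to $O(\log d)$ bits per coordinate.

**Lemma 1** (Solver with Rounded Messages). *Let $M,G$ be symmetric with spectra in $[d^{-a'},d^{a'}]$, and let $G/q\preceq M\preceq2G$ with $2\le q\le d^{a'}$. There is $K_0=K_0(a')$ such that the following holds for every constant $K_1>0$. If $G^{-1}v$ can be evaluated with error $d^{-K_0}\|v\|$, and $Mv$ with error $d^{-K_0-K_1}\|v\|$, then $O(\sqrt q\log^2d)$ evaluations give $M^{-1}r$ with error $d^{-K_1}\|r\|$.*

The proof is in Appendix A.

### B. Budget Allocation

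Choose a set $\mathcal P$ of clients that will not upload their Hessians. For $i\in\mathcal P$, define
$$\bar t_i=1+\sqrt{\min\Big\{\kappa_i,\sum_{j\in\mathcal P\setminus\{i\}}\kappa_j\Big\}},\qquad
\underline t_i=1+\sqrt{\min\Big\{\kappa_i,\max_{j\in\mathcal P\setminus\{i\}}\kappa_j\Big\}},\tag{1}$$
where empty sums and maxima are zero.

At most one member of $\mathcal P$ has $\kappa_i$ larger than the sum over the other members. If there is one, it is the *leader*. Otherwise the server is the leader. Let $\mathcal P'$ contain the remaining members of $\mathcal P$ with $\kappa_i>0$. The leader receives all uploaded Hessians, so it knows $H_0=\sum_{i\notin\mathcal P'}H_i$.

Set $q=\exp\sqrt{\log d\log\log d}$ and $\gamma=K\log d$. Let $\ell_*$ be the least integer with $q^{\ell_*}\ge1+\sum_{i\in\mathcal P'}\kappa_i$. Define
$$p_{i,0}=1,\qquad p_{i,\ell}=\min\{1,\gamma\kappa_i/q^\ell\}\ \ (\ell\ge1),\qquad H_{\ell,S}=H_0+\sum_{i\in S}H_i/p_{i,\ell}.$$
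A product with $H_{\ell,S}$ costs one rounded vector from the leader and one from each client in $S$.

**Algorithm 1** Learning with Unequal Budgets

```
1: All clients upload b_i. Clients outside 𝒫 also upload H_i.
2: Solve Hx = Σ b_i by Lemma 1 with G = H + I, inverted by SOLVE(0, 𝒫', ·).

procedure SOLVE(ℓ, S, r)        // returns (H_{ℓ,S} + q^ℓ I)^{-1} r
3: if ℓ = ℓ*:
4:    use Lemma 1 with G = H_0 + q^ℓ I, inverted by the leader
5: else:
6:    use Lemma 1 with G = H_{ℓ,S} + q^{ℓ+1} I. For each inversion of G:
7:       draw a fresh S' ⊆ S, keeping each i independently
         with probability p_{i,ℓ+1} / p_{i,ℓ}
8:       invert G by Lemma 1 with preconditioner H_{ℓ+1,S'} + q^{ℓ+1} I,
         itself inverted by SOLVE(ℓ+1, S', ·)
```

**Theorem 1** (Achievability). *Under Assumptions 1 and 2, for every set $\mathcal P$, the budgets $C_i=Kd^2\log d$ for $i\notin\mathcal P$ and $C_i=\Lambda d\,\bar t_i$ for $i\in\mathcal P$ are feasible.*

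The proof is in Appendix B.

## V. Performance Analysis

### A. A Converse for Individual Budgets

**Theorem 2** (No Substitution Below the Quadratic Threshold). *Under Assumptions 1 and 2, every feasible vector has $C_i\ge d-1$ for all $i$. Moreover, for all $i\ne j$,*
$$\boxed{\;C_j\le\frac{d^2}{\log^7d}\quad\Longrightarrow\quad C_i\ge\frac d\Lambda\,\min\big\{d,\sqrt{\kappa_i},\sqrt{\kappa_j}\big\}.\;}\tag{2}$$

Call client $i$ Alice and client $j$ Bob. We hide Bob's relevant data in a product whose factors alternate between the two clients. For $A,B\in SO(N)^J$, put
$$g(A,B)=B_JA_J\cdots B_1A_1 .$$

**Lemma 2** (Leakage of an Interleaved Product). *Fix $a_0\ge1$. There is $K=K(a_0)$ such that the following holds for large even $N$ and $J\ge K\log^2N$. Let $A,B$ be Haar distributed, and let $R$ have the heat-kernel law on $SO(N)$ at time $N^{-a_0}$. Let $U$ be any random variable, with $A,B,R,U$ independent. Put $O=R^{-1}g(A,B)$.*

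*Suppose Alice holds $(U,A)$ and Bob holds $B$. If in a deterministic protocol Alice sends at most $C$ bits and Bob at most $N^2$ bits, then its transcript $\tau$ satisfies*
$$I(U,O;\tau\mid A)\le2C+KN\log N .$$

Bob's message length does not appear in this bound. We combine it with an information lower bound for a geometric problem. Let
$$\operatorname{gap}(U,V)=\min\{\operatorname{dist}(u,V):u\in U,\ \|u\|=1\},$$
and let $\mathrm{KL}(U)$ be the relative entropy of the law of a random subspace with respect to Haar measure.

**Lemma 3** (Near-Intersection of Independent Subspaces). *There is an absolute constant $K$ such that the following holds for large $n$, with $\Lambda_0=\exp(K\sqrt{\log n\log\log n})$. If $U,V$ are independent $n$-dimensional subspaces of $\mathbb R^{2n}$ and $\mathrm{KL}(U)+\mathrm{KL}(V)\le n^2/\Lambda_0$, then*
$$\Pr[\operatorname{gap}(U,V)\le\delta]\ge\delta^{\Lambda_0}\qquad(0<\delta\le1/2).$$

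About $1+d/\sqrt\kappa$ calls to a learning protocol with condition number $\kappa$ can certify that two subspaces do not nearly intersect. By Lemma 2, each call leaks about $C_i$ bits. By Lemma 3, the calls must leak about $d^2$ bits in total. This gives (2). The full proofs are in Appendices C–E.

### B. The Budget Region

**Theorem 3** (Budget Region). *Let Assumptions 1 and 2 hold.*

1. *If $(C_i)$ is feasible, then for some $\mathcal P$ we have $C_i\ge d^2/\Lambda$ outside $\mathcal P$ and $C_i\ge d\,\underline t_i/\Lambda$ on $\mathcal P$.*
2. *If for some $\mathcal P$ we have $C_i\ge\Lambda d^2$ outside $\mathcal P$ and $C_i\ge\Lambda d\,\bar t_i$ on $\mathcal P$, then $(C_i)$ is feasible.*

*Proof.* Part 2 follows from Theorem 1. For part 1, take $\mathcal P=\{i:C_i<d^2/\Lambda\}$ and apply (2) to all pairs in $\mathcal P$. The minimum in (2) cannot equal $d$, by the definition of $\mathcal P$. Combine this with $C_i\ge d-1$ and enlarge $\Lambda$. ∎

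**Remark 1.** *We have $\underline t_i=\bar t_i$ except possibly for the member of $\mathcal P$ with the largest $\kappa_i$, for which $\bar t_i\le\sqrt W\,\underline t_i$. The two agree for every member when $W=2$ or when all $\kappa_i$ are equal.*

Suppose that $F$ is the average of $W$ losses that are $L$-smooth, and that $F$ is $\mu$-strongly convex. Then $\kappa_i=\kappa/W$ with $\kappa=L/\mu$. Separating the case $|\mathcal P|=1$ from the others gives the following.

**Corollary 1.** *Under Assumptions 1 and 2 with $\kappa_i=\kappa/W$, sort the budgets as $C_{(1)}\le C_{(2)}\le\cdots$. Up to a factor $\Lambda$, they are feasible if and only if*
$$C_{(1)}\ge d\min\{d,\,1+\sqrt{\kappa/W}\}\qquad\text{or}\qquad\big(C_{(1)}\ge d\ \text{ and }\ C_{(2)}\ge d^2\big).$$

The smallest budget therefore decides feasibility, unless every other client can upload its whole Hessian.

**Corollary 2.** *Under Assumptions 1 and 2 with $\kappa_1\ge\dots\ge\kappa_W$, the least feasible total budget is $d\sum_{i\ge2}\min\{d,1+\sqrt{\kappa_i}\}$, up to a factor $\Lambda$.*

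*Proof.* For the upper bound, take $\mathcal P=\{1\}\cup\{i:\kappa_i\le d^2\}$ and use $\bar t_1\le1+\sum_{j\in\mathcal P\setminus\{1\}}\sqrt{\kappa_j}$. For the lower bound, Theorem 3 charges every client its own term, except the member of $\mathcal P$ with the least index. If that member is not client 1, then client 1 is charged $d^2$, which covers the missing term. ∎

## VI. Discussions

### A. Clients with a Common Objective

In [1], all clients sample gradients of the same objective at the broadcast model. Theorem 2 also limits such schemes.

**Corollary 3.** *Let $W,\kappa\le d^a$, $\kappa\ge1$ and $\sigma\ge d^{-a}$. Consider a scheme that broadcasts $T\le d/\log^9d$ models with $\|x_t\|\le d^a$. Each client observes only $\nabla F(x_t)$ plus independent $\mathcal N(0,\sigma^2I/d)$ noise, and uses an arbitrary encoder with memory. Suppose the scheme reaches error $1/4$ with probability $3/4$ for all quadratics with $I\preceq H\preceq\kappa I$ and $F(0)-F(x^*)\le1$. Then $\sum_iC_i\ge d\min\{d,\sqrt\kappa\}/\Lambda$.*

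*Proof.* We build a two-client protocol with $\kappa_1=\kappa_2=\kappa/2$. Bob uploads his gradient at each $x_t$ with $K\log d$ bits per coordinate, which totals at most $d^2/\log^7d$ bits. Alice adds her gradient and the noise, and simulates all $W$ encoders. For large $K$, rounding changes the law of the observations by at most $1/12$ in total variation. Now apply Theorem 2. ∎

### B. Scope

The converse holds for any class of losses that contains our quadratics. Theorem 1 uses exact local gradients and the quadratic structure. We do not determine the threshold for general convex losses, and we do not remove the factor $\Lambda$ or the gap in Remark 1.

## VII. Conclusion

For strongly convex quadratic losses with polynomially bounded parameters, we determined which communication budgets permit learning, up to $d^{o(1)}$ and the single gap in Remark 1. Extra bandwidth at one of two clients gives the other no polynomial saving until it nearly suffices to transmit a Hessian. Across all protocols, a square-root allocation minimizes the total budget up to $d^{o(1)}$.

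## References

[1] G. Yan, T. Li, S.-L. Huang, T. Lan, and L. Song, "AC-SGD: Adaptively compressed SGD for communication-efficient distributed learning," *IEEE J. Sel. Areas Commun.*, 2022.

[2] P. Mayekar and H. Tyagi, "Limits on gradient compression for stochastic optimization," *ISIT*, 2020.

[3] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.

[4] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[5] S. Vempala, R. Wang, and D. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[6] J. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," *NeurIPS*, 2021.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

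[8] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[9] X. Sun and C. Wang, "Randomized communication complexity for linear algebra problems over finite fields," *STACS*, 2012.

[10] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[11] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, 1998.

[12] W. T. Gowers and E. Viola, "Interleaved group products," *SIAM J. Comput.*, 2019.

[13] J. Kilian, "Founding cryptography on oblivious transfer," *STOC*, 1988.

[14] N. Avni, I. Glazer, and M. Larsen, "Fourier and small ball estimates for word maps on unitary groups," preprint, 2024.

[15] D. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

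[16] M. Dereziński and A. Sidford, "Approaching optimality for solving dense linear systems with low-rank structure," arXiv:2507.11724.

[17] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[18] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[20] E. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.

[21] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, 1988.

## Appendix

For a random matrix, $\mathrm{KL}$ is relative entropy with respect to the standard Gaussian law. For a function of a subspace or matrix, the reference law is the image of the Haar or Gaussian law. Conditional versions are defined by the chain rule. We use four standard facts.

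**(F1)** [18] Let $Y$ be a sum of independent $N\times N$ matrices between $0$ and $\rho I$. Let $m_-,m_+$ be the extreme eigenvalues of $\mathbb EY$. Then $\frac12m_-I\preceq Y\preceq2m_+I$, except with probability $2Ne^{-m_-/(8\rho)}$.

**(F2)** [19] A function on $SO(N)$ that is 1-Lipschitz in Frobenius norm exceeds its Haar mean by $s$ with probability at most $e^{-cNs^2}$.

**(F3)** [20] If $\Pi$ is a random orthogonal projection independent of a random matrix $X$, and $\mathbb E\Pi\preceq\rho I$, then $\mathbb E_\Pi\mathrm{KL}(X\Pi)\le\rho\,\mathrm{KL}(X)$. Indeed, the same inequality for Fisher information follows from Jensen's inequality, and it integrates along the Ornstein–Uhlenbeck flow.

**(F4)** [21] An $N\times N$ standard Gaussian matrix has least singular value at least $c/\sqrt N$ with probability $0.95$.

### A. Proof of Lemma 1

Chebyshev approximation gives a polynomial $p$ of degree $O(\sqrt q\log d)$ with $|1-sp(s)|\le d^{-4a'}$ on $[1/q,2]$. The matrix $MG^{-1}$ is similar, through $G^{1/2}$, to a symmetric matrix with spectrum in this interval. Hence $y=p(G^{-1}M)G^{-1}r$ satisfies $\|r-My\|\le\|r\|/4$.

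Expand $p$ in the Chebyshev polynomials of the interval, with coefficients $O(q)$, and evaluate it by the three-term recurrence. An error made at one step is propagated by a Chebyshev polynomial of the second kind, which is bounded on the interval by its degree plus one. Errors therefore grow by at most $d^{O(a')}$. For large $K_0$, the computed $y$ still halves the residual. Recompute the residual and repeat $O(\log d)$ times. ∎

### B. Proof of Theorem 1

Rounding the uploaded data to accuracy $d^{-K}$, while keeping the Hessians positive semidefinite, changes the solution negligibly. All matrices inverted by the algorithm have spectra in $[d^{-K},d^K]$. We use Lemma 1 with $K_1=K_0$ in the inner calls, and with $K_1$ large enough for error $\varepsilon$ in line 2.

*Correctness.* In line 7, $\mathbb EH_{\ell+1,S'}=H_{\ell,S}$, and every random summand has norm at most $q^{\ell+1}/\gamma$. Conjugate by $G^{-1/2}$ and split the deterministic part into small summands. Then (F1) gives, with probability $1-d^{-K}$,
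$$\tfrac12G\preceq H_{\ell+1,S'}+q^{\ell+1}I\preceq2G .$$
This justifies line 8. Chaining these inequalities gives
$$H_0+q^{\ell_*}I\preceq H_{\ell_*,S}+q^{\ell_*}I\preceq2^{\ell_*+1}(H_0+q^{\ell_*}I).$$
After rescaling $G$, line 4 thus needs $O(2^{\ell_*}\log^2d)$ evaluations.

*Budgets.* Below the last level, a call makes at most $m=K\sqrt q\log^4d$ products and recursive calls. Since $\ell_*=O(\sqrt{\log d/\log\log d})$, we have $(K\log^4d)^{\ell_*}\le\Lambda$. The leader therefore uploads at most $\Lambda(1+\sum_{i\in\mathcal P'}\kappa_i)^{1/2}$ vectors.

Fix $i\in\mathcal P'$, and let $n_\ell$ count the level-$\ell$ calls with $i\in S$. Each draw that keeps $i$ produces $O(\log^2d)$ calls. The scalar Chernoff bound gives, with probability $1-d^{-K}$,
$$n_0\le m,\qquad n_{\ell+1}\le2m\,n_\ell\,p_{i,\ell+1}/p_{i,\ell}+m .$$
Thus $n_\ell\le\sum_{k\le\ell}(2m)^{\ell-k+1}p_{i,\ell}/p_{i,k}$. Considering $p_{i,k}<1$ and $p_{i,k}=1$ separately shows that
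$$q^{(\ell-k)/2}p_{i,\ell}/p_{i,k}\le1+\sqrt{\gamma\kappa_i}.$$
Client $i$ therefore uploads at most $\Lambda(1+\sqrt{\kappa_i})=\Lambda\bar t_i$ vectors.

There are only polynomially many failure events, so a union bound applies. The protocol aborts if a budget would be exceeded. ∎

### C. Proof of Lemma 2

Write $N=2n$, $t=N^{-a_0}$ and $M=N^{a_0+2}$. The irreducible representations of $SO(N)$ are indexed by integer weights $\lambda_1\ge\dots\ge\lambda_{n-1}\ge|\lambda_n|$. Denote their characters by $\chi_\lambda$ and their dimensions by $d_\lambda$. The heat kernel is
$$p_t=\sum_\lambda d_\lambda e^{-tc_\lambda}\chi_\lambda,\qquad c_\lambda=\sum_j\lambda_j(\lambda_j+N-2j)\ge\lambda_1^2 .$$

*Step 1: A character bound.* We claim that
$$|\operatorname{tr}h|\le N/2,\quad\lambda_1\le M\quad\Longrightarrow\quad|\chi_\lambda(h)|/d_\lambda\le N\,d_\lambda^{-c/\log^2N}.\tag{3}$$

Let $u_j=(e_{2j-1}+\mathrm ie_{2j})/\sqrt2$, with $u_n$ conjugated if $\lambda_n<0$. Put $m_j=|\lambda_j|-|\lambda_{j+1}|$, where $\lambda_{n+1}=0$. Then $\bigotimes_j(u_1\wedge\dots\wedge u_j)^{\otimes m_j}$ is a unit highest-weight vector of weight $\lambda$. Schur's lemma gives
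$$\chi_\lambda(h)/d_\lambda=\mathbb E\prod_j(\det T_j)^{m_j},$$
where $T_j$ is the compression of a Haar conjugate of $h$ to $\operatorname{span}(u_1,\dots,u_j)$.

A diagonal entry of $T_j$ has second moment $\alpha=(\operatorname{tr}h/N)^2+O(1/N)$. The image of $u_1$ has the same expected squared overlap with each of the $N-2$ vectors $u_l,\bar u_l$, $l\ge2$. The same holds for the other columns. Hence
$$\mathbb E\|T_j\|_F^2\le j\big(\alpha+\tfrac{1-\alpha}2\big)\le0.7j.$$
The function $\|T_j\|_F$ is 2-Lipschitz in the conjugating matrix. By (F2), $\|T_j\|_F^2\le0.8j$ except with probability $e^{-cjN}$. On that event $|\det T_j|\le0.8^{j/2}$, and $|\det T_j|\le1$ always.

For $r=1,2,4,\dots$, let $s_r=\sum_{r\le j<2r}m_j$. Keeping only the factors with $r\le j<2r$ gives
$$|\chi_\lambda(h)|/d_\lambda\le e^{-crs_r}+re^{-crN}\le Ne^{-cr\min\{s_r,N\}} .$$

The representation $\lambda$ embeds in the tensor product of the representations generated by these dyadic groups of factors. The one indexed by $r$ has dimension at most $N^{2rs_r}$, because it lies in a tensor power of $\mathbb C^N$. By Weyl's dimension formula, its dimension is also at most $(1+2M)^{2rN}$. Thus $\log d_\lambda\le K\log^2N\cdot\max_rr\min\{s_r,N\}$, which proves (3).

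*Step 2: Mixing.* Let $B$ be uniform on a set of Haar measure $\beta$. Let $\Psi(A)$ be the squared $L^2$ norm of the density of $R^{-1}g(A,B)$ given $A$. With an independent copy $B'$,
$$\Psi(A)=\mathbb E\,p_{2t}\big(g(A,B)g(A,B')^{-1}\big).$$
Put $h_l=B_l'^{-1}B_l$. Apply the identity $\mathbb E_k\chi_\lambda(xkyk^{-1})=\chi_\lambda(x)\chi_\lambda(y)/d_\lambda$ to $A_J,\dots,A_1$ in turn. For Haar $A$, this gives
$$\mathbb E\Psi(A)=\mathbb E_h\sum_\lambda d_\lambda^2e^{-2tc_\lambda}\prod_{l=1}^J\frac{\chi_\lambda(h_l)}{d_\lambda}.$$
Since $d_\lambda\le(1+2\lambda_1)^{N^2/2}$, the weights with $\lambda_1>M$ contribute at most 1. There are at most $N^{KN}$ other weights, each with $d_\lambda\le N^{KN^2}$.

Suppose at least half of the $h_l$ satisfy $|\operatorname{tr}h_l|\le N/2$. Applying (3) to $O(\log^2N)$ of them cancels $d_\lambda^2$, so the sum is at most $N^{KN}$. The tuple $(h_l)$ has density at most $1/\beta$. By (F2), the opposite case has probability at most $\beta^{-1}2^J(2e^{-cN^2})^{J/2}$. As $J\ge K\log^2N$,
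$$\mathbb E\Psi(A)\le N^{KN}\big(1+e^{-N^2}/\beta\big).\tag{4}$$

*Step 3: Information.* Each transcript corresponds to a product set of inputs. Let its two sides have measures $\alpha_\tau$ and $\beta_\tau$. A fixed input of Bob is compatible with at most $2^C$ transcripts, so $\mathbb E[1/\alpha_\tau]\le2^C$. Likewise $\mathbb E[1/\beta_\tau]\le2^{N^2}$. It follows that
$$I(U;\tau\mid A)\le I(U,A;\tau)=\mathbb E\log(1/\alpha_\tau)\le C.$$

Given $(U,A)$, the matrix $O$ is Haar. Given also $\tau$, the tuple $B$ is uniform on Bob's side; write $\Psi_\tau$ for the corresponding function. Relative entropy is at most the logarithm of the squared $L^2$ norm of the density. The law of $A$ given $\tau$ has density at most $1/\alpha_\tau$. Jensen's inequality and (4) now give
$$I(O;\tau\mid U,A)\le\mathbb E\log\Psi_\tau(A)\le C+KN\log N+\log\big(1+e^{-N^2}2^{N^2}\big).$$
Adding the two bounds proves the lemma. ∎

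### D. Proof of Lemma 3

Fix $\delta$. A *state* of size $n$ is a pair of laws for independent $n$-dimensional subspaces of a $2n$-dimensional Euclidean space. Its *deficiency* is $\mathrm{KL}(U)+\mathrm{KL}(V)$, and its *risk* is $\Pr[\operatorname{gap}(U,V)\le\delta]$. All states below have densities, so generic dimension counts hold almost surely. If $U$ has density $f$, its *lift* $X$ is the $n\times2n$ matrix with density $f(\operatorname{rowspace}X)$ relative to the Gaussian law. Thus $\mathrm{KL}(X)=\mathrm{KL}(U)$.

For subspaces of complementary dimensions, the gap equals both $(1-\|P_UP_V\|^2)^{1/2}$ and the least singular value of $P_{V^\perp}|_U$. It is therefore symmetric, and it is unchanged by taking orthogonal complements. It cannot decrease when we pass to subspaces of $U$ and $V$, or of $U^\perp$ and $V^\perp$.

*Queries.* To query $V$ at a unit vector $v$, condition on $y=P_Vv$. Put $z=v-y$ and $E'=\{y,z\}^\perp$, and pass to
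$$V'=V\cap E',\qquad U'=P_{E'}(U\cap z^\perp).$$
This is a state of size $n-1$, and Haar laws are mapped to Haar laws. The operation first shrinks $U$ and then shrinks its complement, so the expected risk does not increase.

Define $\operatorname{loss}(y)=\mathrm{KL}(X)-\mathrm{KL}(XP_{y^\perp})$. Since $U'$ is a function of $XP_{y^\perp}$, the expected deficiency drops by at least
$$\mathrm{KL}(P_Vv)+\mathbb E\operatorname{loss}(P_Vv).\tag{5}$$
Queries to $U$ are symmetric.

**Claim.** *Let $n$ be large and $D,p>0$. Suppose a state of size $n$ has deficiency at most $D$ and risk at most $p$. For every integer $b$ with $10\sqrt D\le b\le cn$, some state has size in $[b/2,b]$, deficiency at most $KD(b/n)^2\log^3n$, and risk at most $4p$.*

*Step 1: Stabilization.* Put $\Delta=8D/n$. While some query has expected drop at least $\Delta$, perform it. Select an outcome that lowers
$$\text{deficiency}/D+\text{risk}/p$$
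by at least $8/n$. This nonnegative quantity starts at no more than 2, so at most $n/4$ queries are made.

We keep the letter $n$ for the new size. The deficiency is now at most $2D$, and the risk is at most $2p$. Moreover, (5) is at most $\Delta$ for every $v$, and likewise with $U,V$ exchanged.

*Step 2: A uniformly random direction has small loss.* Under Haar measure, $\|P_Vv\|^2$ is subgaussian with mean $1/2$ and variance proxy $K/n$. Since $\mathrm{KL}(P_Vv)\le\Delta\le cn$, we obtain $\mathbb EP_V\succeq I/4$.

Write $\mathcal L(\Sigma)=\mathbb E\operatorname{loss}(y)$ for $y\sim\mathcal N(0,\Sigma)$. Averaging (5) over $v$ gives $\mathbb E\mathcal L(P_V)\le\Delta$. Take a power of two $m=\Theta(\log n)$. By (F1) and Markov's inequality, there are realizations $V_1,\dots,V_m$ with
$$\Sigma:=\sum_lP_{V_l}\succeq\tfrac m8I,\qquad\sum_l\mathcal L(P_{V_l})\le2m\Delta .$$

If $y\in\operatorname{span}(y_1,y_2)$ and $|\cos\angle(y_1,y_2)|\le3/4$, then
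$$\operatorname{loss}(y)\le4\big(\operatorname{loss}(y_1)+\operatorname{loss}(y_2)\big).\tag{6}$$
To see this, condition on the restriction of $X$ to the complement of the plane. Let $T\ge\operatorname{loss}(y)$ be the remaining conditional relative entropy. Applying (F3) to the two lines of the plane orthogonal to $y_1$ and $y_2$ gives $2T-\operatorname{loss}(y_1)-\operatorname{loss}(y_2)\le\frac74T$.

Let $\Sigma',\Sigma''$ be partial sums of $\Sigma$. Each has trace at least $n$ times its norm. By Chebyshev's inequality, independent Gaussians with these covariances satisfy the angle condition except with probability $K/n$. Since the loss never exceeds $2D$,
$$\mathcal L(\Sigma'+\Sigma'')\le4\mathcal L(\Sigma')+4\mathcal L(\Sigma'')+K\Delta .$$
Summing along a binary tree gives $\mathcal L(\Sigma)\le Km^3\Delta$.

Now take independent $w\sim\mathcal N(0,\frac m8I)$ and $z\sim\mathcal N(0,\Sigma-\frac m8I)$. Both $z+w$ and $z-w$ have covariance $\Sigma$. Their cosine is within $1/4$ of $1/2$, except with probability $K/n$. Applying (6) to $w$ yields
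$$\mathcal L(I)\le K\Delta\log^3n.\tag{7}$$

*Step 3: Forgetting the direction.* Let $\hat U=U+\mathbb R\theta$, where $\theta$ is an independent uniform unit vector. We show that
$$\mathrm{KL}(U)-\mathrm{KL}(\hat U)\le K\mathcal L(I).\tag{8}$$

Work under the Gaussian reference law, and write $\operatorname{Ent}\phi=\mathbb E\phi\log\phi$ for a density $\phi$. Put $X'=XP_{\theta^\perp}$ and $x=X'^{+}X\theta$, where $+$ denotes the pseudoinverse. Then $\theta-x$ is normal to $U$ inside $\hat U$.

Given $(\theta,X')$, the vector $x$ is Gaussian on the row space of $X'$, with covariance at least $\|X'\|^{-2}I$. We may therefore write $x=\tilde x+\zeta/\|X'\|$, where $\zeta$ is standard Gaussian on that space and conditionally independent of $\tilde x$. Put $e=\tilde x/\|\tilde x\|$.

Let $\phi$ be the conditional expectation of $f(U)$ given $\theta,X',\tilde x,\|x\|$ and $\langle x,e\rangle$. By Jensen's inequality,
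$$\operatorname{Ent}\phi\ge\mathrm{KL}(U)-\mathcal L(I).\tag{9}$$
The function $\phi$ averages $f$ over the rotations of $\hat U$ that fix $\theta$ and $e$.

Condition on $\hat U$ and on the two scalars $\|x\|,\langle x,e\rangle$. By rotation invariance, $\theta$, $e$ and the unit normal are distributed as $(Qe_1,Qe_2,Qw)$. Here $Q$ is Haar in $SO(n+1)$, and $w$ is a fixed unit vector. Put $\rho=w_1^2+w_2^2$, and regard $f$ as a function of the normal.

The derivative of $f(Qw)$ along the rotation in coordinates $(i,j)$ is $w_iv_j-w_jv_i$, where $v=Q^\top\nabla f\perp w$. The squares of these derivatives sum to $\|v\|^2$. Only pairs that meet $\{1,2\}$ survive the averaging, and they contribute at most $\rho\|v\|^2+v_1^2+v_2^2$. Given $Qw$, the direction of $v$ is uniform in $w^\perp$. By convexity, averaging therefore multiplies Fisher information by at most $\rho+2/n$. Averaging commutes with the heat flow on $SO(n+1)$, so integration in time gives the same factor for entropy.

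Let $\zeta_\perp$ be the part of $\zeta$ orthogonal to $e$. Then
$$1-\rho=\frac{\|\zeta_\perp\|^2}{\|X'\|^2(1+\|x\|^2)} .$$
With high probability, $\|\zeta_\perp\|^2\ge n/2$ and $\|X'\|^2\le9n$. Also $\mathbb E\|x\|^2=n/(n-2)$. Hence $1-\rho\ge c$ with probability at least $1/2$. The two scalars are independent of $\hat U$, so
$$\operatorname{Ent}\phi-\mathrm{KL}(\hat U)\le(1-c)\big(\mathrm{KL}(U)-\mathrm{KL}(\hat U)\big).$$
Together with (9), this proves (8). The same argument applies to $V$.

*Step 4: Revealing most rows.* Replace $U,V$ by their orthogonal complements, and let $X,Y$ be the new lifts. Any $n-1$ rows of $X$ span a uniformly random hyperplane of $U$. By (7) and (8), each row thus has conditional relative entropy at most $\Delta'=K\Delta\log^3n$ given the other rows.

Let $X_1$ be the last $b$ rows and $X_0$ the rest, and split $Y$ in the same way. The chain rule and convexity give $\mathrm{KL}(X_1\mid X_0)\le b\Delta'$. Condition on $X_0,Y_0$ and set
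$$E=\ker X_0\cap\ker Y_0,\qquad U'=P_EU,\qquad V'=P_EV .$$
This is a state of size $b$. The complements have shrunk, so the expected risk has not increased.

To bound the deficiency, first fix only $X_0$. For $S\subseteq\ker X_0$ with $\dim S\le b$, put $E_S=P_{S^\perp}E$. Its reference law is Haar in $\ker X_0\ominus S$, a space of dimension at least $n$. Start with $S=\{0\}$, for which $\mathrm{KL}(E_S)\le2D$. Whenever a unit vector $v\in\ker X_0\ominus S$ has $\mathbb E\|P_{E_S}v\|^2>8b/n$, add it to $S$.

Each addition lowers $\mathrm{KL}(E_S)$ by at least $b$. Indeed, under the reference law, $\xi=\|P_{E_S}v\|^2$ is a beta variable independent of $E_{S+\mathbb Rv}$. Jensen's inequality gives $\mathbb Ee^{n\xi/4}\le\mathbb Ee^{\chi^2_{2b}/4}=2^b$ under that law. The variational formula for relative entropy then gives
$$\mathrm{KL}(E_S)-\mathrm{KL}(E_{S+\mathbb Rv})\ge\mathrm{KL}(\xi)\ge2b-b\log2\ge b .$$
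The process stops with $\dim S\le2D/b\le b/50$ and $\mathbb EP_{E_S}\preceq(8b/n)I$.

Given $X_0$, the space $E_S$ is independent of $X_1$. Therefore (F3) yields
$$\mathbb E\,\mathrm{KL}\big(X_1|_{E_S}\ \big|\ X_1|_S,\,X_0\big)\le8b^2\Delta'/n .$$
Replacing $X_1|_{E_S}$ by an independent Gaussian matrix makes the law of $U'$ invariant under rotations of $E\cap S^\perp$. So $U'$ is within expected relative entropy $8b^2\Delta'/n$ of a *comparison law* that is invariant under all rotations fixing $T_U:=E\ominus(E\cap S^\perp)$ pointwise. Here $\dim T_U\le b/50$. The same holds for $V'$, with a subspace $T_V$.

*Step 5: Removing the exceptional directions.* Query $U'$ at a unit vector in $T_U$, and apply the same conditioning and maps to the comparison laws. By the chain rule and data processing, the expected relative entropies to these laws do not increase. The new comparison laws are invariant under rotations that fix $P_{E'}T_U$ and $P_{E'}T_V$, respectively. The first space has lost a dimension, and the second has not gained one.

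After at most $b/25$ queries to $U'$ and $V'$, both comparison laws are Haar. The expected deficiency is then at most $16b^2\Delta'/n$, and the expected risk is at most $2p$. Some outcome satisfies twice both bounds. This proves the Claim.

*Iteration.* Let $n$ be the initial size, let $p>0$ bound the initial risk, and put $q=\exp\sqrt{\log n\log\log n}$. While the current size $m$ is at least $q^2$, apply the Claim with $b=\lfloor m/q\rfloor$.

There are at most $\log n/\log q$ applications. Each multiplies the bound on deficiency$/m^2$ by at most $K\log^3n$, so the total growth is $q^{O(1)}$. If $\Lambda_0$ is a large enough power of $q$, this ratio stays below $q^{-5}$, and every application is legitimate. We end with size $m<q^2$, deficiency at most $1/q$, and risk at most $qp$.

In the final state, choose uniform unit vectors in $U$ and in $V$. By Pinsker's inequality, each is within total variation $0.1$ of the uniform law on the sphere. Partition the sphere into at most $(5/\delta)^{2m}$ cells of diameter at most $\delta$. The two laws on cells overlap in mass at least $0.8$. By Cauchy–Schwarz, the two independent vectors share a cell with probability at least $0.64(\delta/5)^{2m}$. Hence $qp\ge0.64(\delta/5)^{2q^2}$, which gives $p\ge\delta^{\Lambda_0}$. ∎

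### E. Proof of Theorem 2

For the first assertion, take $H_l=\kappa_lI/\sum_k\kappa_k$ for all $l$, and $b_l=0$ for $l\ne i$. Let $b_i$ be uniform in the ball of radius $\sqrt2$. For fixed coins there are at most $2^{C_i}$ outputs, and each is correct on at most a $2^{-d}$ fraction of the ball. Thus $C_i\ge d-1$.

For (2), set
$$\kappa=\min\{\kappa_i,\kappa_j,d^2\},\qquad J=\lceil K\log^2d\rceil,\qquad m=2J+1,\qquad\nu=4m^3/\kappa .$$
Let $N=2n$ be the largest even integer with $mN\le d$. If $\nu>1$, the first assertion already gives (2), so assume $\nu\le1$.

*Step 1: The instance.* Fix an $n$-dimensional subspace $E\subset\mathbb R^N$. Alice holds an $n$-dimensional subspace $U$ and a tuple $A$, and Bob holds a tuple $B$. On $(x_0,\dots,x_{2J})\in\mathbb R^{mN}$, define
$$Q_A=\frac{\|P_Ux_0\|^2+\nu\|x_0\|^2}m+\sum_{l=1}^J\|x_{2l-1}-A_lx_{2l-2}\|^2,$$
$$Q_B=\|P_Ex_{2J}\|^2+\sum_{l=1}^J\|x_{2l}-B_lx_{2l-1}\|^2 .$$
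Each form has norm at most 4. The triangle inequality along the chain gives $\|x\|^2\le m^3(Q_A+Q_B)/\nu$. The Hessians defined by $x^\top H_ix=\frac\kappa4Q_A$ and $x^\top H_jx=\frac\kappa4Q_B$ are therefore admissible. Alice also takes the identity on the unused coordinates, and all other clients have zero loss.

Minimizing $Q_A+Q_B$ over $x_1,\dots,x_{2J}$ leaves
$$x_0^\top\big(P_U+P_{g^{-1}E}+\nu I\big)x_0/m,\qquad g=g(A,B).$$
A solver for $H$ thus also solves systems in $P_U+P_{g^{-1}E}+\nu I$.

*Step 2: High accuracy.* Take a public right-hand side of norm at most $d^7$, and rescale it by a known factor so that the initial error is at most 1. Run the protocol $O(\log d)$ times. Discard outputs of norm above 3, and keep the best remaining output by exchanging rounded objective values. Its error is at most $1/3$ with probability $1-d^{-K}$.

Exchange the rounded residual, rescale it by $\sqrt2$, and repeat $O(\log d)$ times. Each rescaled right-hand side has norm at most $\sqrt{2\|H\|}\le2d$, so it is an admissible linear term for Alice.

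The result is a solver $\Pi$ with error and failure probability $d^{-K}$, for any prescribed $K$. Alice sends at most $C'=O((C_i+d)\log^2d)$ bits. Bob sends $O((C_j+d)\log^2d)\le N^2$ bits. We may assume $C'\le N^2$, since otherwise (2) holds.

*Step 3: Calls that leak little.* Now give Alice a Haar subspace $U$, and give Bob an independent Haar matrix $O\in SO(N)$. Put $V=O^{-1}E$ and $M=P_U+P_V$.

For each call to $\Pi$, draw a fresh public Haar tuple $A$. Bob privately draws $R$ as in Lemma 2 and Haar matrices $B_1,\dots,B_{J-1}$. He chooses $B_J$ so that $g(A,B)=RO$. The players then run $\Pi$, in which Bob uses only $B$. The joint law of $(U,A,B,R,O)$ is exactly that of Lemma 2. Moreover, $\mathbb E\|R-I\|_F^2\le2N^{2-a_0}$. For a large constant $a_0$, the call therefore inverts $M+\nu I$ to the required accuracy with probability $1-d^{-10}$.

To invert on an adaptively chosen unit vector $r$, draw a public mask $\xi\sim\mathcal N(0,d^{10}I)$. Make one call on $r+\xi$ and one on $\xi$, and subtract the results. For either right-hand side $r'$, the law of $(U,O,r')$ is within total variation $d^{-5}$ of a law in which $r'$ is independent of $(U,O)$.

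Let $y$ collect $A$, $r'$ and the coins of $\Pi$ in one call. Given $(U,O,y)$, the call's transcript $\tau$ is independent of the past. Consequently,
$$I(U,O;\tau\mid y,\text{past})\le I(U,O;\tau\mid y)\le2C'+KN\log N.\tag{10}$$
For independent $r'$, the last inequality is Lemma 2. To transfer it, take the conditional law of $\tau$ given $y$ in that case, and mix it equally with the uniform law on transcripts. The relative entropy of the law of $\tau$ given $(U,O,y)$ with respect to this mixture is at most $2N^2+1$. Its mean bounds the mutual information from above. Mixing adds at most $\log2$ to the mean, and the change of law adds at most $d^{-5}(2N^2+1)$.

*Step 4: A test for near-intersection.* Represent $U$ and $V$ as the row spaces of the two halves of a Gaussian $N\times N$ matrix. Each half has norm at most $2\sqrt N$ with high probability. By (F4), $M\succeq cN^{-2}I$ with probability at least $0.9$.

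In one trial, the players draw a public $r_0\sim\mathcal N(0,I)$. They try to solve $Mx=r_0$ by Lemma 1, with $G=M+\nu I$ and $q=O(1+\nu N^2)$. This takes $O((1+N\sqrt\nu)\log^2d)$ calls to $\Pi$ and as many products with $M$. Each product costs $O(N\log d)$ bits.

The trial passes if $\|x\|\le N^3$ and an exchanged rounded residual certifies $\|Mx-r_0\|\le1/8$. The test accepts if all of $k=\lceil2\Lambda_0\log N\rceil$ independent trials pass. It accepts with probability at least $1/2$.

Suppose that $\operatorname{gap}(U,V)\le\delta:=N^{-2}$. Passing to complements shows that $M$ has a unit eigenvector $e$ with eigenvalue at most $\delta^2$. A trial can then pass only if
$$|\langle e,r_0\rangle|\le\tfrac18+\delta^2N^3\le\tfrac14,$$
which has probability at most $1/5$. Therefore
$$\Pr[\text{accept and }\operatorname{gap}(U,V)\le\delta]\le5^{-k}<\delta^{\Lambda_0}/4.\tag{11}$$

Condition on the full transcript of the test, including its public coins. Each message depends on only one player's private data, so $U$ and $V$ remain independent. Their expected deficiency is at most the information $\mathcal I$ that the transcript carries about $(U,O)$. By (10) and the chain rule,
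$$\mathcal I\le\Lambda_0\,(1+N\sqrt\nu)\,(C_i+d)\,\log^{O(1)}d .$$

Suppose that $\mathcal I\le n^2/(4\Lambda_0)$. By Markov's inequality, accepting transcripts with deficiency at most $n^2/\Lambda_0$ then have probability at least $1/4$. Lemma 3 gives each of them risk at least $\delta^{\Lambda_0}$, contradicting (11). Hence
$$C_i+d\ge\frac{N^2}{\Lambda_0^2(1+N\sqrt\nu)\log^{O(1)}d}\ge\frac{d\sqrt\kappa}{\Lambda}.$$
Since $C_i\ge d-1$ and $\sqrt\kappa=\min\{d,\sqrt{\kappa_i},\sqrt{\kappa_j}\}$, this proves (2). ∎
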